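# On Online Misalignment Estimation for Arbitrary Inputs and Unknown Finite-Memory Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variable step size adaptive filters need to know their misalignment $\|\mathbf w_t-\mathbf w^*\|^2$, which cannot be observed. The delay and extrapolate method infers it from artificial taps, and has been justified for LMS in steady state with independent input vectors. In this paper, we construct an estimator that uses no delay and has guarantees for every input sequence at every time. It is a single inner product, formed from the filter and three auxiliary filters that adapt on random subsets of the data. It applies to LMS, NLMS and affine projection filters with output-independent gains, in zero-mean noise of unknown, time-varying covariance and known finite memory. It is exactly unbiased when the initial error has zero mean and known covariance. An unknown offset in the initial error adds a bias that does not depend on the noise. For Gaussian noise and prior, normalized steps of at most one, and fixed noise memory and projection order, the root mean squared error is $O(\sqrt L\,\theta)$, plus an offset term that decays as the filter contracts. Here $L$ is the filter length and $\theta$ bounds both the prior variance and the product of gain and noise power. The order $\sqrt L$ is optimal. We also treat decreasing gains, and give conditions under which a quantized step size controller driven by the estimate makes the same decisions, with high probability, as one driven by the true misalignment.**

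## I. Introduction

An adaptive filter should take large steps when it is far from the unknown system $\mathbf w^*\in\mathbb R^L$ and small steps when it is close. The best learning rate for normalized least mean squares (NLMS) depends on the misalignment $\|\mathbf w_t-\mathbf w^*\|^2$ [1], [2], as does the regularization of the incremental maximum likelihood (IML) algorithm [3]. In audio echo cancellation this quantity is hard to infer. The input is speech, and a large residual may come either from a poor filter or from the near-end talker.

The delay and extrapolate method [4] adds $L_1$ taps whose true values are zero and treats their error as typical of all taps. Wu, Jalali and Nuzman [5] justified this for least mean squares (LMS) with a fixed learning rate, independent and identically distributed (i.i.d.) input vectors and white noise. They showed that the steady-state error is spread evenly, or nearly so. Under a Gaussian approximation, they found a relative variance of about $2/L_1$. They also pointed out that the estimate need not be accurate before convergence. Step size control, however, is needed when the filter has not converged or the signals are not stationary.

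We ask whether the misalignment can be estimated online with no statistical model of the input and no knowledge of the noise power or spectrum. We show that it can, for noise of known finite memory. We do not require the error to be spread evenly. We use instead the fact that an LMS-type filter is exactly the average of filters that skip updates at random and enlarge the remaining ones. Two such filters can be given uncorrelated noise while sharing one delay line. This leads to the following results.

- For output-independent gains, the bias of the estimator is free of the noise for every input and time. It vanishes under a correctly specified prior (Theorem 1).
- For Gaussian noise and prior and normalized steps of at most one, its error obeys a nonasymptotic bound for every input (Theorem 2). The bound forgets the initial error and follows decreasing gains. For LMS and NLMS it gives relative error $O(L^{-1/2})$ when the product of step size and noise power stays within constant factors of one level, and the prior is correct or has been forgotten.
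- The order $L^{-1/2}$ cannot be improved for any filter whose mean misalignment is within a constant factor of the optimum (Theorem 3).
- When the relative error is small, the estimate can replace the true misalignment in a controller that makes a limited number of quantized decisions (Theorem 4).

Model-based misalignment recursions [2] rely on an input model and a noise power estimate. In statistics, the error of stochastic gradient iterates has been estimated for independent samples [6]–[8] and for Gaussian designs [9]. The closest result for deterministic designs is the leave-out estimator of Kline, Saggio and Sølvsten [10]. It is unbiased under unknown noise variances, but is a batch method for least squares that needs full rank after any one observation is deleted. Our estimator is recursive, has the same order of cost as the filter, and needs no rank condition.

Several ingredients have precedents. Mean-one random weights on gradient steps appear in the online bootstrap [6]. Disjoint subsamples give unbiased variance estimates for U-statistics [11], [12], and shadow filters are familiar in echo cancellation [1]. Our random initialization is a form of stochastic trace estimation [13]. The sources of three proof techniques [14]–[16] are noted where they are used.

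Section II describes the model. Section III defines the estimator and computes its mean. Section IV studies its accuracy, and Section V works out two examples. Section VI concludes, and the appendices contain the proofs.

## II. Background

### A. System model and adaptive algorithms

We observe
$$y_s=\mathbf x_s^T\mathbf w^*+z_s,\qquad s=0,1,\ldots \tag{1}$$
The vectors $\mathbf x_s\in\mathbb R^L$ are arbitrary and deterministic. Random inputs that are independent of the noise and the system are covered by conditioning. This includes both the sequence (delay line) model and the block (i.i.d.) model of [5].

The noise has zero mean and finite variances. We know an integer $q\ge0$ such that $z_s$ and $z_{s'}$ are uncorrelated when $|s-s'|>q$. Its covariance is otherwise unknown and may vary with time.

Let $\mathbf X_s=[\mathbf x_s,\ldots,\mathbf x_{s-P+1}]$, and let $\mathbf y_s$ and $\mathbf z_s$ collect the corresponding outputs and noise samples. Entries with negative index are zero. At sample $s$ the filter performs the update
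$$\mathbf w\leftarrow\mathbf w+\mathbf X_s\mathbf M_s(\mathbf y_s-\mathbf X_s^T\mathbf w). \tag{2}$$
The gain $\mathbf M_s\succeq0$ may depend on time and on the input. Until Section IV-C, it does not depend on the output.

Taking $P=1$ and $\mathbf M_s=\mu_s$ gives LMS and NLMS. Taking $\mathbf M_s=(\mathbf X_s^T\mathbf X_s+\delta_sI)^{-1}$ gives the regularized affine projection algorithm (APA), on which IML is based. We write $\mathbf G_s=\mathbf X_s\mathbf M_s\mathbf X_s^T$ and call its spectral norm $\|\mathbf G_s\|$ the normalized step.

We group the samples into *frames* of length $b=\max\{1,q+P-1\}$, and from now on $t$ counts frames. For LMS in white noise, a frame is one sample. Let $F_t$ be the composition of the updates in frame $t$, so that $\mathbf w_{t+1}=F_t(\mathbf w_t)$. Then
$$F_t(\mathbf v)-\mathbf w^*=\boldsymbol\Phi_t(\mathbf v-\mathbf w^*)+\mathbf n_t, \tag{3}$$
where $\boldsymbol\Phi_t$ is the ordered product of the matrices $I-\mathbf G_s$ in the frame, and $\mathbf n_t$ is linear in the noise. We put $\boldsymbol\Phi_{t,i}=\boldsymbol\Phi_{t-1}\cdots\boldsymbol\Phi_i$. The frames have two useful properties.

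- The noise samples used in frames $t$ and $t'$ are uncorrelated if $|t-t'|\ge2$. In the *memoryless case* $q=0$, $P=1$, this holds for all $t\ne t'$.
- The increment $F_t(\mathbf v)-\mathbf v$ lies in the span $\mathcal V_t$ of the input vectors used in frame $t$. Its dimension is at most $\nu=b+P-1$.

The error is $\mathbf e_t=\mathbf w_t-\mathbf w^*$, and the misalignment is $\Delta_t=\|\mathbf e_t\|^2$. The starting point $\mathbf w_0$ is fixed, and we write
$$\mathbf e_0=\mathbf m+\boldsymbol\xi. \tag{4}$$
The offset $\mathbf m$ is deterministic and unknown. The vector $\boldsymbol\xi$ is independent of the noise, with zero mean and known covariance $\mathbf S$. Thus $\mathbf m=0$ describes a correctly specified prior, and $\mathbf S=0$ describes an arbitrary system with no prior.

### B. Delay-and-extrapolate estimator

This method delays the output by $L_1$ samples and adapts $L_1$ extra non-causal coefficients $\mathbf w_{t,1}$. It reports $(L/L_1)\|\mathbf w_{t,1}\|^2$. The estimate is correct on average only if the extra taps carry the same mean squared error as the others. Section V-B shows that, in the model above, the two can differ by any factor for every $L_1$.

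## III. The split estimator and its mean

Call a random set of frames *Bernoulli$(p)$* if it contains each frame independently with probability $p$. Given such a set $\mathcal J$, independent of the data, the *thinned* version of the filter is
$$\mathbf u_{t+1}=\mathbf u_t+\frac{\mathbb 1\{t\in\mathcal J\}}{p}\big(F_t(\mathbf u_t)-\mathbf u_t\big). \tag{5}$$

**Lemma 1.** *For fixed data and fixed $\mathbf u_0$, the mean of $\mathbf u_t$ over $\mathcal J$ equals $F_{t-1}\circ\cdots\circ F_0(\mathbf u_0)$.*

We use three sets, independent of the data. The set $\mathcal J$ is Bernoulli$(p)$, and $\mathcal I$ and $\mathcal I'$ are each Bernoulli$(\tilde p)$, with $0<\tilde p\le\min\{p,1-p\}$. We require that *the noise used in $\mathcal I$ be uncorrelated with the noise used in $\mathcal J\cup\mathcal I'$.*

We obtain $\mathcal I'$ by keeping each element of $\mathcal J$ with probability $\tilde p/p$. In the memoryless case, $\mathcal I$ is obtained similarly from the complement of $\mathcal J$. In general, $\mathcal I$ must also avoid the neighbors of $\mathcal J$. Simply deleting those neighbors would destroy the independence on which Lemma 1 depends. The next lemma avoids this problem.

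**Lemma 2.** *If $\tilde p\le\frac{(1-p)^3}{2(1+p)(1+3p)}$, then a Bernoulli$(p)$ set $\mathcal J$ and a Bernoulli$(\tilde p)$ set $\mathcal I$ can be generated jointly, with $O(1)$ operations per frame, so that $|t-t'|\ge2$ for all $t\in\mathcal I$ and $t'\in\mathcal J$.*

For instance, $p=\tilde p=1/7$ is allowed. The proof is in Appendix F.

Choose *reference gains* $\tilde{\mathbf M}_s\succeq0$, also independent of the output, and let $\tilde F_t$ be the resulting frame maps. Draw an independent zero-mean vector $\mathbf d$ with covariance $\mathbf S$. Alongside the unmodified filter $\mathbf w_t$, run three thinned filters.

| Filter | Frame map | Set | Density | Initial value |
|---|---|---|---|---|
| $\mathbf u_t$ | $F_t$ | $\mathcal J$ | $p$ | $\mathbf w_0-\mathbf d$ |
| $\mathbf v_t$ | $\tilde F_t$ | $\mathcal I$ | $\tilde p$ | $\mathbf w_0+\mathbf d$ |
| $\mathbf v'_t$ | $\tilde F_t$ | $\mathcal I'$ | $\tilde p$ | $\mathbf w_0-\mathbf d$ |

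The *split estimator* is
$$\hat\Delta_t=\big\langle\mathbf v_t-\mathbf w_t,\ \mathbf w_t+\mathbf v'_t-2\mathbf u_t\big\rangle. \tag{6}$$
On average it takes $p+2\tilde p\le3/2$ extra filter updates per sample.

A special case is useful for intuition. In the memoryless case, take $p=\tilde p=1/2$ and $\tilde{\mathbf M}_s=\mathbf M_s$. A fair coin then assigns each sample to $\mathbf u$ or to $\mathbf v$, which processes it with twice the usual step. Since $\mathbf v'=\mathbf u$,
$$\hat\Delta_t=-\langle\mathbf u_t-\mathbf w_t,\ \mathbf v_t-\mathbf w_t\rangle. \tag{7}$$

Let $\mathbf A_t$, $\mathbf B_t$ and $\mathbf B'_t$ be the transition matrices of $\mathbf u$, $\mathbf v$ and $\mathbf v'$ from frame $0$ to frame $t$. They depend only on the input, the gains and the sets.

**Theorem 1.** *In the model of Section II-A, for every input sequence, all gains and every $t$,*
$$\mathrm E[\hat\Delta_t-\Delta_t]=\mathrm E\big\langle\mathbf B_t\mathbf m,\ (\mathbf B'_t-2\mathbf A_t)\mathbf m\big\rangle. \tag{8}$$
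*In particular, the bias does not depend on the noise, and it is zero at all times if $\mathbf m=0$.*

Lemma 1 and Theorem 1 are proved in Appendix A. They need neither Gaussianity nor stability.

When $\mathbf m=0$, unbiasedness holds even for references that do not adapt. Such an estimator would depend on the prior forever. Adapting references remove the effect of a wrong prior, through the factor $\mathbf B_t\mathbf m$ in (8). They also let the fluctuations of $\hat\Delta_t$ shrink as the filter improves, as we show next.

## IV. Accuracy of the split estimator

### A. An error bound for every input

For each frame, define
$$\lambda_t=\Big\|\sum_{s\in\text{frame }t}\mathbf G_s\Big\|,\qquad\kappa_t=\Big(\frac1p-1\Big)\lambda_t.$$
Let $\theta_t$ be the largest eigenvalue of the covariance of the stacked vector $(\mathbf M_s^{1/2}\mathbf z_s)_{s\in\text{frame }t}$. In the memoryless case, $\theta_t=\mu_t\operatorname{var}(z_t)$. The $\theta_t$ enter only the analysis and are not known to the estimator. A tilde marks the corresponding quantity for the references, computed with $\tilde{\mathbf M}_s$ and $\tilde p$.

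We assume that, for all samples and frames,
$$\|\mathbf G_s\|\le1,\qquad\|\tilde{\mathbf G}_s\|\le1,\qquad\kappa_t\le\tfrac12,\qquad\tilde\kappa_t\le\tfrac12. \tag{9}$$
Only the first condition restricts the filter. It implies $\lambda_t\le b$, so the others are met by $p=2b/(2b+1)$ and the *default references*
$$\tilde{\mathbf M}_s=\gamma_t\mathbf M_s\ \text{ in frame }t,\qquad\gamma_t=\min\Big\{1,\frac{\tilde p}{2(1-\tilde p)\lambda_t}\Big\}. \tag{10}$$
In the memoryless case one can always take $p=2/3$ and $\tilde p=1/3$.

To describe how the past is forgotten, fix any partition $0=t_0<\cdots<t_k=t$. For the $j$-th interval $[t_{j-1},t_j)$, let $\bar\kappa_j$ be the largest $\kappa_i$ in the interval, and put
$$\rho_j=\|\boldsymbol\Phi_{t_j,t_{j-1}}\|^2,\qquad r_j=\min\Big\{\sqrt{\tfrac{1+\rho_j}{2}},\ \rho_j+2\sqrt{\bar\kappa_j}\Big\}\le1. \tag{11}$$
Thus $\rho_j$ is the filter's own contraction factor. We have $r_j<1$ whenever $\rho_j<1$, and $r_j$ is close to $\rho_j$ for small steps.

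Choose $\Theta_0\ge\cdots\ge\Theta_k$ such that $\Theta_0\ge\|\mathbf S\|$ and $\Theta_j\ge\theta_i$ throughout the $j$-th interval. Define
$$\ell_0=\Theta_0,\qquad\ell_j=r_j\ell_{j-1}+(1-r_j)\Theta_j. \tag{12}$$
Finally, let $\ell=\ell_k$, $\Gamma=\prod_jr_j$ and $\kappa=\max_j\bar\kappa_j$. Define $\tilde\ell$ and $\tilde\Gamma$ in the same way for the references. We write $\mathrm{RMSE}_t=(\mathrm E[(\hat\Delta_t-\Delta_t)^2])^{1/2}$.

**Theorem 2.** *Assume that the noise process, $\boldsymbol\xi$ and $\mathbf d$ are Gaussian, and that (9) holds. For every input sequence, every $t$ and every partition, let*
$$\varepsilon=4\sqrt L\Big(\frac{\ell}{p}+\frac{\tilde\ell}{\tilde p}\Big)+\big(\tilde\Gamma+\min\{\kappa,\Gamma\}\big)\|\mathbf m\|^2.$$
*Then*
$$\mathrm{RMSE}_t\le12\sqrt{\nu\,\varepsilon\,\big(\varepsilon+\Gamma\|\mathbf m\|^2\big)}. \tag{13}$$
*The standard deviation of $\Delta_t$ obeys the same bound.*

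The proof is in Appendix B. The bound concerns the misalignment of the actual run, and no factor in it grows with $t$.

Our first corollary involves only the filter's own contraction. Let $\mathcal E_t$ be the maximum of $\sum_j(1-\rho_j)$ over all partitions of $[0,t)$.

**Corollary 1.** *Under the conditions of Theorem 2, use the default references, and suppose that $\|\mathbf S\|\le\theta$ and $\theta_t\le\theta$ for all $t$. Then, for every input and every $t$,*
$$\mathrm{RMSE}_t\le\frac{96\sqrt\nu}{\tilde p}\Big(\sqrt L\,\theta+e^{-\tilde p\,\mathcal E_t/(64b)}\|\mathbf m\|^2\Big). \tag{14}$$

To express this as a relative error, let $P=1$. Suppose that the noise covariance matrix dominates $\operatorname{diag}(\sigma_s^2)$, and that $\mu_s\sigma_s^2\ge\vartheta$ for all samples so far. Appendix C shows that
$$\mathrm E[\Delta_t]\ge L\vartheta/4\qquad\text{if }\ \mathbf S\succeq\tfrac\vartheta2I\ \text{ or }\ \|\boldsymbol\Phi_{t,0}\|^2\le\tfrac12. \tag{15}$$
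Hence, for a correctly specified prior with $\mathbf S\succeq\frac\vartheta2I$,
$$\sup_{\text{inputs}}\ \sup_t\ \frac{\mathrm{RMSE}_t}{\mathrm E[\Delta_t]}\le\frac{384\sqrt\nu}{\tilde p}\cdot\frac\theta\vartheta\cdot\frac1{\sqrt L}. \tag{16}$$
The first supremum is over all inputs and gains that satisfy the stated conditions. For fixed $\theta/\vartheta$ and noise memory, the relative mean squared error is therefore of order $1/L$. Even in the setting of [5], delay and extrapolate needs a delay of order $L$ to match this.

When the gains decrease, so does the misalignment, and the estimation error should follow it. The next corollary shows that it does, provided that the gains fall more slowly than the filter contracts.

**Corollary 2.** *Under the conditions of Theorem 2, use the default references. Let $0=t_0<t_1<\cdots$, let $0\le\rho<\eta\le1$, and put $\beta=(\rho+\eta)/2$. Suppose that $\|\mathbf S\|\le\theta$ and that $\theta_t\le\theta\eta^j$ on the $j$-th interval. Suppose also that, on every interval after the first $j_0$, we have $\rho_j\le\rho$ and $\lambda_t\le\tilde p(\eta-\rho)^2/16$. Then, for $t_k\le t<t_{k+1}$,*
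$$\mathrm{RMSE}_t\le\frac{192\sqrt\nu}{\tilde p\,\beta^{j_0}}\Big(\frac{\sqrt L\,\theta\,\eta^k}{\eta-\rho}+\beta^k\|\mathbf m\|^2\Big). \tag{17}$$

If also $P=1$ and $\mu_s\sigma_s^2\ge\vartheta\eta^j$ on the $j$-th interval, then (15) gives $\mathrm E[\Delta_t]\ge L\vartheta\eta^{k+1}/4$ once either of its conditions holds. With the other parameters fixed, the relative error is then $O(L^{-1/2})$ however small the misalignment becomes. The contribution of $\mathbf m$ to it decays like $(\beta/\eta)^k$.

The condition $\rho<\eta$ is suited to the usual schedule $\mu_s\approx1/s$ for white unit-power input. There, doubling $t$ halves $\theta_t$, while the averaged dynamics contract squared norms by $1/4$.

Theorem 2 also covers a slow or frozen filter monitored by faster references. If $\mathbf M_s=0$, then $\kappa=0$, and $\mathbf m$ enters $\varepsilon$ only through $\tilde\Gamma$. The estimator thus detects an error that the filter is not correcting, which frozen delay taps cannot do.

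### B. Optimality

**Theorem 3.** *Consider any estimator of $\Delta_t$ computed from the input, the outputs of the first $t$ frames and independent randomness. It may also use the true noise covariance.*

*i) Let the noise and $\boldsymbol\xi$ be Gaussian, let $\mathbf m=0$, and let $\boldsymbol\Pi_t$ be the conditional covariance of $\mathbf w^*$ given those outputs. For every input, the root mean squared error is at least $\sqrt{2/L}\,\operatorname{Tr}\boldsymbol\Pi_t$.*

*ii) Let $\mathbf S=0$, and let $\mathbf m$ be orthogonal to all input vectors used so far. Then the root mean squared error is at least $\|\mathbf m\|^2/2$ for one of the initial errors $0$ and $\mathbf m$.*

The proof is in Appendix D. The trace $\operatorname{Tr}\boldsymbol\Pi_t$ is the smallest mean misalignment attainable by any filter. Part i) therefore shows that a relative error of order $L^{-1/2}$ is unavoidable for every filter within a constant factor of that optimum. With zero input and $\mathbf S=\theta I$, it shows that the order $\sqrt L\,\theta$ in (14) is sharp. Part ii) shows that, for arbitrary inputs, the dependence on $\mathbf m$ cannot be removed.

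### C. Using the estimate for step size control

We now allow the gains to depend on the data. At fixed frames $\tau_1<\cdots<\tau_n$, a controller receives a quantized reading
$$Q_i(D)=\lfloor h^{-1}\ln D+\omega_i\rfloor,$$
with $Q_i(D)=-\infty$ for $D\le0$. Here $0<h\le1$, and the dithers $\omega_i$ are uniform on $[0,1]$ and independent of each other and of everything else. The controller chooses subsequent gains and reference gains by any deterministic rule based on its readings and the input.

The *genie-aided* loop uses $D=\Delta_{\tau_i}$, and the *practical* loop uses $D=\hat\Delta_{\tau_i}$. For the analysis, the *nominal* loop uses the open-loop mean $\mathrm E[\Delta_{\tau_i}]$ of the gains chosen so far. Given the dithers, the nominal gains are deterministic.

**Theorem 4.** *Suppose that, for every nominal gain sequence and every $i$, both $\hat\Delta_{\tau_i}$ and $\Delta_{\tau_i}$ are within root mean square distance $\delta\,\mathrm E[\Delta_{\tau_i}]$ of $\mathrm E[\Delta_{\tau_i}]>0$. Run the practical and genie-aided loops on the same data and dithers. With probability at least $1-4n\delta/h$, they produce identical gains and identical filter coefficients at all times.*

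The proof is in Appendix D. The hypothesis concerns only deterministic gains, so Theorem 2 can be used to verify it. For example, if the controller keeps its gains within the conditions of (16), then $\delta$ may be taken to be twice the right side of (16). For fixed $h$, $\theta/\vartheta$ and noise memory, such a controller can make $o(\sqrt L)$ decisions, all agreeing with the genie with probability tending to one, on every input.

## V. Examples

We evaluate the two-filter estimator (7) in closed form in two settings.

### A. Convergence time in the block model

Let the $\mathbf x_s$ be i.i.d. with zero mean, covariance $\mathbf R$ and finite fourth moments. Use LMS with a fixed $\mu$ in white noise. At each sample, exactly one of the two auxiliary filters applies the factor $I-2\mu\mathbf x_s\mathbf x_s^T$.

Averaging $\mathbf B_t^T\mathbf A_t$ from the inside out therefore applies the map $\mathbf N\mapsto\mathbf N-\mu\mathbf R\mathbf N-\mu\mathbf N\mathbf R$ to the identity $t$ times. By Theorem 1,
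$$\mathrm E[\hat\Delta_t]=\mathrm E[\Delta_t]-\mathbf m^T(I-2\mu\mathbf R)^t\mathbf m. \tag{18}$$
This is exact throughout the transient. It does not require Gaussian input, Toeplitz $\mathbf R$ or constant noise power.

### B. An input on which the error is not spread evenly

Feed a delay line with unit impulses of period $L+L_1$, and take $\mu=1/2$. Let the noise be white and Gaussian. Its variance is $1$ while the impulse is on one of the $L$ causal taps, and $\sigma^2$ otherwise.

Each tap error evolves as $e\leftarrow(e+z)/2$, once per period. Its limiting variance is $1/3$ on the causal taps and $\sigma^2/3$ on the delay taps. The mean of the delay-and-extrapolate estimate is thus wrong by the arbitrary factor $\sigma^2$, for every $L_1$.

For the split estimator, consider one causal tap in the limit $t\to\infty$. Number its noise samples $z_1,z_2,\ldots$, starting from the most recent. The two auxiliary errors are $z_1$ and $z_K$, where $\Pr(K=k)=\pi_k=2^{1-k}$ for $k\ge2$. With $\bar z=\sum_{k\ge2}\pi_kz_k$, the filter error is $(z_1+\bar z)/2$. The contribution of this tap to $\hat\Delta_t-\Delta_t$ is
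$$-\tfrac12z_1(z_K+\bar z)+\tfrac12\bar z(z_K-\bar z).$$
The two terms are centered and uncorrelated. Since $\sum\pi_k^2=1/3$ and $\sum\pi_k^3=1/7$, their variances are $1/2$ and $1/14$. Different taps are independent, so
$$\lim_{t\to\infty}\frac{\mathrm{RMSE}_t^2}{(\mathrm E[\Delta_t])^2}=\frac{36}{7L}. \tag{19}$$
For $L=1000$, the relative error is about $7\%$, far below the general bound (16).

## VI. Conclusion

We showed that the misalignment of LMS, NLMS and affine projection filters can be estimated online without a delay, an input model or a noise power estimate. For output-independent gains and finite-memory noise, the bias is known exactly. Under Gaussian assumptions and normalized steps of at most one, the fluctuations have the optimal order in $L$ uniformly over inputs.

Some limitations remain. Without a correct prior, accuracy requires the references to have contracted the unknown initial error. For large steps, the constants grow polynomially with the noise memory and the projection order. The feedback result covers a limited number of quantized decisions, and does not cover gains updated from the estimate at every sample.

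## Appendix A
## Proofs of Lemma 1 and Theorem 1

Let $a_i=\mathbb 1\{i\in\mathcal J\}$ and $\boldsymbol\zeta_i=F_i(\mathbf u_i)-\mathbf u_i\in\mathcal V_i$. Then (5) reads $\mathbf u_{i+1}=F_i(\mathbf u_i)+(a_i/p-1)\boldsymbol\zeta_i$. If $\bar{\mathbf u}_t$ is the unthinned trajectory started from $\mathbf u_0$, it follows from (3) that
$$\mathbf u_t-\bar{\mathbf u}_t=\sum_{i<t}\Big(\frac{a_i}p-1\Big)\boldsymbol\Phi_{t,i+1}\boldsymbol\zeta_i. \tag{A.1}$$
For fixed data and $\mathbf u_0$, the vector $\boldsymbol\zeta_i$ depends only on $a_0,\ldots,a_{i-1}$. The summands are therefore martingale differences, which proves Lemma 1.

Drop the index $t$, and write $\mathbf g=\mathbf u-\mathbf w^*$, $\mathbf f=\mathbf v-\mathbf w^*$ and $\mathbf f'=\mathbf v'-\mathbf w^*$. Then $\hat\Delta=\langle\mathbf f-\mathbf e,\mathbf e+\mathbf f'-2\mathbf g\rangle$, and expanding gives
$$\hat\Delta-\Delta=\langle\mathbf f,\mathbf f'-2\mathbf g\rangle+\langle\mathbf e,\mathbf f-\mathbf f'\rangle+2\langle\mathbf e,\mathbf g-\mathbf e\rangle. \tag{A.2}$$
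Let a bar denote the mean over the sets, with the data and $\mathbf d$ fixed. By Lemma 1,
$$\bar{\mathbf g}-\mathbf e=-\boldsymbol\Phi_{t,0}\mathbf d,\qquad\bar{\mathbf f}-\bar{\mathbf f}'=2\tilde{\boldsymbol\Phi}_{t,0}\mathbf d. \tag{A.3}$$
The vector $\mathbf e$ does not depend on the sets or on $\mathbf d$, and $\mathrm E[\mathbf d]=0$. Hence the last two terms of (A.2) have zero mean.

For the first term, condition on the sets. Then $\mathbf f$ equals $\mathbf B_t(\mathbf m+\boldsymbol\xi+\mathbf d)$ plus a linear function of the noise used in $\mathcal I$. The vectors $\mathbf f'$ and $\mathbf g$ equal $\mathbf B'_t(\mathbf m+\boldsymbol\xi-\mathbf d)$ and $\mathbf A_t(\mathbf m+\boldsymbol\xi-\mathbf d)$ plus linear functions of the noise used in $\mathcal J\cup\mathcal I'$.

These two groups of noise samples are uncorrelated, and $\operatorname{Cov}(\boldsymbol\xi+\mathbf d,\boldsymbol\xi-\mathbf d)=\mathbf S-\mathbf S=0$. Thus $\mathbf f$ is conditionally uncorrelated with $(\mathbf f',\mathbf g)$. Only the inner product of the conditional means remains, which gives (8). □

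## Appendix B
## Proof of Theorem 2

We use Lemmas 3 and 4 of Appendix E. For a random matrix, write $[\![\mathbf N]\!]=(\mathrm E\|\mathbf N\|_F^2)^{1/2}$. Recall that $0\preceq\mathbf N\preceq\mathbf N'$ implies $\|\mathbf N\|_F\le\|\mathbf N'\|_F$.

Let $\mathbf C_g$ and $\mathbf W_g$ be the covariance and second moment matrices of $\mathbf g$ given the sets, and use the same notation for $\mathbf f$ and $\mathbf f'$. Let $\mathbf C_e=\operatorname{Cov}(\mathbf e)$, $\mathbf U=\mathrm E[\mathbf e\mathbf e^T]$ and $\varepsilon_+=\varepsilon+\Gamma\|\mathbf m\|^2$.

*Step 1: second moments of the thinned filters.* Let $\mathbf T_i=I-(a_i/p)(I-\boldsymbol\Phi_i)$ and $\mathbf A_{t,i}=\mathbf T_{t-1}\cdots\mathbf T_i$. Disjoint intervals are thinned independently. Repeated use of Lemma 4 therefore gives, for deterministic symmetric $\mathbf N$,
$$[\![\mathbf A_{t,t_j}\mathbf N\mathbf A_{t,t_j}^T]\!]\le\|\mathbf N\|_F\prod_{j'>j}r_{j'}. \tag{B.1}$$

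The noise part of $\mathbf g$ is $\sum_i(a_i/p)\mathbf A_{t,i+1}\mathbf n_i$. Split this sum into even and odd frames. Terms within each part are uncorrelated, and the covariance of a sum of two vectors is at most twice the sum of their covariances. Hence
$$\mathbf C_g\preceq2\mathbf A_t\mathbf S\mathbf A_t^T+2\sum_{i<t}\frac{a_i}{p^2}\mathbf A_{t,i+1}\operatorname{Cov}(\mathbf n_i)\mathbf A_{t,i+1}^T.$$
By (E.2) and (E.3),
$$\frac{a_i}{p^2}\operatorname{Cov}(\mathbf n_i)\preceq\frac{2\theta_i}p(I-\mathbf T_i\mathbf T_i^T).$$
Put $\mathbf Q_i=\mathbf A_{t,i}\mathbf A_{t,i}^T$. Then $\mathbf Q_{i+1}-\mathbf Q_i=\mathbf A_{t,i+1}(I-\mathbf T_i\mathbf T_i^T)\mathbf A_{t,i+1}^T\succeq0$. With $\Theta_{k+1}=0$, summation by parts gives
$$\mathbf C_g\preceq\frac4p\Big[\Theta_0\mathbf Q_0+\sum_{j=1}^k\Theta_j(\mathbf Q_{t_j}-\mathbf Q_{t_{j-1}})\Big]=\frac4p\sum_{j=0}^k(\Theta_j-\Theta_{j+1})\mathbf Q_{t_j}.$$
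The solution of (12) is $\ell=\sum_{j=0}^k(\Theta_j-\Theta_{j+1})\prod_{j'>j}r_{j'}$. Applying (B.1) with $\mathbf N=I$, we obtain
$$[\![\mathbf C_g]\!]\le4\sqrt L\,\ell/p. \tag{B.2}$$
Next, $\mathbf W_g=\mathbf C_g+\mathbf A_t\mathbf m\mathbf m^T\mathbf A_t^T$, and (B.1) bounds the last term by $\Gamma\|\mathbf m\|^2$. The same argument applies to the references, so
$$[\![\mathbf W_g]\!]\le\varepsilon_+,\qquad[\![\mathbf W_f]\!]\le\varepsilon,\qquad[\![\mathbf W_{f'}]\!]\le\varepsilon. \tag{B.3}$$

Let $\mathbf V_g=\mathrm E[(\mathbf g-\bar{\mathbf g})(\mathbf g-\bar{\mathbf g})^T]$, and define $\mathbf V_f$ and $\mathbf V_{f'}$ likewise. By (A.3),
$$\mathrm E[\mathbf W_g]=\mathbf U+\boldsymbol\Phi_{t,0}\mathbf S\boldsymbol\Phi_{t,0}^T+\mathbf V_g. \tag{B.4}$$
In particular, $\|\mathbf U\|_F\le\varepsilon_+$. The analogous decompositions for the references show that $\mathbf V_f$, $\mathbf V_{f'}$ and $\tilde{\boldsymbol\Phi}_{t,0}\mathbf S\tilde{\boldsymbol\Phi}_{t,0}^T$ each have Frobenius norm at most $\varepsilon$.

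*Step 2: fluctuations due to thinning.* We claim that
$$\mathrm E\langle\mathbf e,\mathbf g-\bar{\mathbf g}\rangle^2\le3\nu\operatorname{Tr}(\mathbf U\mathbf V_g). \tag{B.5}$$
Write $\boldsymbol\Psi_i=\boldsymbol\Phi_{t,i+1}$. Given the data and $\mathbf d$, the vector $\mathbf e$ is fixed and the summands in (A.1) are martingale differences. Therefore
$$\mathrm E\langle\mathbf e,\mathbf g-\bar{\mathbf g}\rangle^2=\Big(\frac1p-1\Big)\sum_i\mathrm E\langle\mathbf e,\boldsymbol\Psi_i\boldsymbol\zeta_i\rangle^2,\qquad
\mathbf V_g=\Big(\frac1p-1\Big)\sum_i\boldsymbol\Psi_i\mathrm E[\boldsymbol\zeta_i\boldsymbol\zeta_i^T]\boldsymbol\Psi_i^T.$$

Fix $i$. Choose an orthonormal basis of $\mathcal V_i$ that diagonalizes the quadratic form $\boldsymbol\Psi_i^T\mathbf U\boldsymbol\Psi_i$ on that subspace. Let $X_l$ and $Y_l$ be the inner products of its $l$-th vector with $\boldsymbol\Psi_i^T\mathbf e$ and $\boldsymbol\zeta_i$.

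Given the sets, $X_l$ and $Y_l$ are Gaussian, and the law of $X_l$ does not depend on the sets. Every Gaussian variable, centered or not, satisfies $\mathrm E[X^4]\le3(\mathrm E[X^2])^2$. The conditional Cauchy–Schwarz inequality thus gives $\mathrm E[X_l^2Y_l^2]\le3\mathrm E[X_l^2]\mathrm E[Y_l^2]$. Hence
$$\mathrm E\Big(\sum_lX_lY_l\Big)^2\le3\nu\sum_l\mathrm E[X_l^2]\mathrm E[Y_l^2]=3\nu\operatorname{Tr}\big(\boldsymbol\Psi_i^T\mathbf U\boldsymbol\Psi_i\,\mathrm E[\boldsymbol\zeta_i\boldsymbol\zeta_i^T]\big).$$
Summing over $i$ proves (B.5). The same proof works with $\mathbf f$ or $\mathbf f'$ in place of $\mathbf g$.

*Step 3: the three terms of (A.2).* Given the sets, $\mathbf f$ and $(\mathbf f',\mathbf g)$ are jointly Gaussian and uncorrelated, hence independent. By (B.3),
$$\mathrm E\langle\mathbf f,\mathbf g\rangle^2=\mathrm E\operatorname{Tr}(\mathbf W_f\mathbf W_g)\le\varepsilon\varepsilon_+,\qquad\mathrm E\langle\mathbf f,\mathbf f'\rangle^2\le\varepsilon^2.$$
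The first term therefore has root mean square at most $3\sqrt{\varepsilon\varepsilon_+}$.

For the second term, write $\mathbf f-\mathbf f'=(\mathbf f-\bar{\mathbf f})-(\mathbf f'-\bar{\mathbf f}')+2\tilde{\boldsymbol\Phi}_{t,0}\mathbf d$. Step 2 bounds the first two pieces, and
$$\mathrm E\langle\mathbf e,\tilde{\boldsymbol\Phi}_{t,0}\mathbf d\rangle^2=\operatorname{Tr}(\mathbf U\tilde{\boldsymbol\Phi}_{t,0}\mathbf S\tilde{\boldsymbol\Phi}_{t,0}^T)\le\varepsilon\varepsilon_+.$$
The second term thus has root mean square at most $(2\sqrt{3\nu}+2)\sqrt{\varepsilon\varepsilon_+}$.

For the third term, $\langle\mathbf e,\mathbf g-\bar{\mathbf g}\rangle$ and $\langle\mathbf e,\boldsymbol\Phi_{t,0}\mathbf d\rangle$ are orthogonal. By (A.3), (B.4) and (B.5),
$$\mathrm E\langle\mathbf e,\mathbf g-\mathbf e\rangle^2\le3\nu\operatorname{Tr}\big(\mathbf U(\mathrm E[\mathbf W_g]-\mathbf U)\big).$$
Let $\mathbf Z=\mathbf A_t-\boldsymbol\Phi_{t,0}$, which has zero mean. Then
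$$\mathrm E[\mathbf W_g]-\mathbf U=\mathrm E[\mathbf C_g]-\mathbf C_e+\mathrm E[\mathbf Z\mathbf m\mathbf m^T\mathbf Z^T].$$
Lemma 4 gives $\mathrm E\|\mathbf Z\mathbf m\|^2\le\kappa\|\mathbf m\|^2$. Also $\mathrm E\|\mathbf Z\mathbf m\|^2\le\mathrm E\|\mathbf A_t\mathbf m\|^2\le\Gamma\|\mathbf m\|^2$ by (B.1). Dropping $-\mathbf C_e$ and using (B.2), we find that the trace is at most $\varepsilon\varepsilon_+$. The third term thus has root mean square at most $2\sqrt{3\nu\varepsilon\varepsilon_+}$.

Since $5+4\sqrt{3\nu}\le12\sqrt\nu$, adding the three bounds proves (13).

Finally, the covariances do not depend on $\mathbf m$, so (B.4) with $\mathbf m=0$ gives $\mathbf C_e\preceq\mathrm E[\mathbf C_g]$. Since $\mathbf e$ is Gaussian,
$$\operatorname{Var}(\Delta_t)=2\operatorname{Tr}(\mathbf C_e^2)+4\,\mathrm E[\mathbf e]^T\mathbf C_e\,\mathrm E[\mathbf e]\le4\operatorname{Tr}(\mathbf C_e\mathbf U)\le4\varepsilon\varepsilon_+. \tag{B.6}$$
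□

## Appendix C
## Proofs of Corollaries 1 and 2

Since $\tilde p\le p$, Theorem 2 implies
$$\mathrm{RMSE}_t\le12\sqrt\nu\Big(\frac{4\sqrt L(\ell+\tilde\ell)}{\tilde p}+(\tilde\Gamma+2\Gamma)\|\mathbf m\|^2\Big). \tag{C.1}$$
The default references have $\tilde\theta_t=\gamma_t\theta_t\le\theta_t$, so the same numbers $\Theta_j$ serve for both $\ell$ and $\tilde\ell$.

*Corollary 1.* Take $\Theta_j=\theta$, so that $\ell=\tilde\ell=\theta$. By (11), $r_j\le e^{-(1-\rho_j)/4}$ and $\tilde r_j\le e^{-(1-\tilde\rho_j)/4}$. Since $\gamma_t\ge\tilde p/(2b)$, Lemma 5 gives $1-\tilde\rho_j\ge\tilde p(1-\rho_j)/(16b)$. For the partition attaining $\mathcal E_t$, both $\Gamma$ and $\tilde\Gamma$ are therefore at most $e^{-\tilde p\mathcal E_t/(64b)}$. Substituting in (C.1) gives (14).

*Corollary 2.* For $j>j_0$, we have $\gamma_t=1$ and $\kappa_t,\tilde\kappa_t\le(\eta-\rho)^2/16$ on the $j$-th interval. Hence $r_j,\tilde r_j\le\beta$.

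Take $\Theta_j=\theta\eta^j$, and append the interval $[t_k,t)$ if $t>t_k$. This last interval increases none of $\ell,\tilde\ell,\Gamma,\tilde\Gamma$, because $\ell_k,\tilde\ell_k\ge\Theta_k$. Thus $\Gamma,\tilde\Gamma\le\beta^{k-j_0}$ and
$$\ell,\tilde\ell\le\theta\sum_{j=0}^k\eta^j\beta^{k-j-j_0}\le\frac{2\theta\eta^k}{\beta^{j_0}(\eta-\rho)}.$$
Substituting in (C.1) gives (17).

*The lower bound (15).* Replacing the noise covariance by $\operatorname{diag}(\sigma_s^2)$ can only decrease $\mathbf C_e$. Sample $s$ then injects the covariance
$$\mu_s\sigma_s^2\mathbf G_s\succeq\tfrac\vartheta2\big(I-(I-\mathbf G_s)^2\big).$$
After propagation to time $t$, these lower bounds telescope. This gives
$$\mathbf C_e\succeq\boldsymbol\Phi_{t,0}\mathbf S\boldsymbol\Phi_{t,0}^T+\tfrac\vartheta2\big(I-\boldsymbol\Phi_{t,0}\boldsymbol\Phi_{t,0}^T\big),$$
and taking the trace proves (15). □

## Appendix D
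## Proofs of Theorems 3 and 4

*Theorem 3.* Given the outputs, $\mathbf w_t$ is fixed and $\mathbf e_t$ is Gaussian with covariance $\boldsymbol\Pi_t$. By the variance formula in (B.6), the conditional variance of $\Delta_t$ is at least $2\operatorname{Tr}(\boldsymbol\Pi_t^2)\ge2(\operatorname{Tr}\boldsymbol\Pi_t)^2/L$. No estimator has a smaller mean squared error than the mean conditional variance. This proves i).

In ii), the two initial errors produce the same outputs for every noise realization. All updates are orthogonal to $\mathbf m$, so the two misalignments differ by exactly $\|\mathbf m\|^2$. The triangle inequality completes the proof. □

*Theorem 4.* We use randomized rounding, as in [14]. Fix $\bar D>0$ and a real number $D$, and let $X=D/\bar D$. Then
$$\Pr\big(Q_i(D)\ne Q_i(\bar D)\big)\le2|X-1|/h. \tag{D.1}$$
Indeed, if $|X-1|\le1/2$, the probability is at most $|\ln X|/h\le2|X-1|/h$. Otherwise the right side exceeds one.

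Run all four filters with the nominal gains. Given $\omega_1,\ldots,\omega_{i-1}$, the gains before $\tau_i$ are deterministic, and $\omega_i$ is independent of $\hat\Delta_{\tau_i}$ and $\Delta_{\tau_i}$. By (D.1) and the hypothesis, the reading of either quantity differs from the nominal reading with probability at most $2\delta/h$.

With probability at least $1-4n\delta/h$, none of these $2n$ disagreements occurs. On that event, induction on $i$ shows that both the practical and the genie-aided loop coincide with the nominal run. □

## Appendix E
## Contraction lemmas

Assume (9), and let $\mathbf H_t=I-\boldsymbol\Phi_t$. We use the following consequence of $0\preceq\mathbf G_s\preceq I$:
$$\mathbf v^T\mathbf G_s\mathbf v\le\|\mathbf v\|^2-\|(I-\mathbf G_s)\mathbf v\|^2\le2\mathbf v^T\mathbf G_s\mathbf v. \tag{E.1}$$

**Lemma 3.** *Every frame satisfies*
$$\mathbf H_t^T\mathbf H_t\preceq\lambda_t(I-\boldsymbol\Phi_t^T\boldsymbol\Phi_t),\quad
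\mathbf H_t\mathbf H_t^T\preceq\lambda_t(I-\boldsymbol\Phi_t\boldsymbol\Phi_t^T),\quad
\operatorname{Cov}(\mathbf n_t)\preceq\theta_t(I-\boldsymbol\Phi_t\boldsymbol\Phi_t^T). \tag{E.2}$$

*Proof:* Apply the factors $I-\mathbf G_s$ of the frame successively to a vector $\mathbf v$. Let $\mathbf v_s$ be its value just before factor $s$. By (E.1),
$$\sum_s\mathbf v_s^T\mathbf G_s\mathbf v_s\le\|\mathbf v\|^2-\|\boldsymbol\Phi_t\mathbf v\|^2.$$
Since $\mathbf H_t\mathbf v=\sum_s\mathbf G_s\mathbf v_s$, the Cauchy–Schwarz inequality gives $\|\mathbf H_t\mathbf v\|^2\le\lambda_t\sum_s\mathbf v_s^T\mathbf G_s\mathbf v_s$. This proves the first inequality. Applying the factors in reverse order proves the second.

With $\mathbf v_s$ now denoting the reversed trajectory,
$$\mathbf v^T\mathbf n_t=\sum_s(\mathbf M_s^{1/2}\mathbf X_s^T\mathbf v_s)^T\mathbf M_s^{1/2}\mathbf z_s.$$
Its variance is at most $\theta_t\sum_s\mathbf v_s^T\mathbf G_s\mathbf v_s\le\theta_t(\|\mathbf v\|^2-\|\boldsymbol\Phi_t^T\mathbf v\|^2)$. □

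**Lemma 4.** *The thinned factor $\mathbf T_i=I-(a_i/p)\mathbf H_i$ satisfies*
$$I-\mathbf T_i^T\mathbf T_i\succeq\frac{a_i(1-\kappa_i)}p(I-\boldsymbol\Phi_i^T\boldsymbol\Phi_i),\qquad
I-\mathbf T_i\mathbf T_i^T\succeq\frac{a_i(1-\kappa_i)}p(I-\boldsymbol\Phi_i\boldsymbol\Phi_i^T). \tag{E.3}$$
*Let $\mathbf A$ and $\boldsymbol\Phi$ be the thinned and unthinned transition matrices over an interval on which $\kappa_i\le\bar\kappa\le1/2$. Put $\mathbf Z=\mathbf A-\boldsymbol\Phi$ and $\rho=\|\boldsymbol\Phi\|^2$. Then $\mathrm E[\mathbf Z^T\mathbf Z]\preceq\bar\kappa I$, and for every deterministic symmetric $\mathbf N$,*
$$[\![\mathbf A\mathbf N\mathbf A^T]\!]\le\min\Big\{\sqrt{\tfrac{1+\rho}2},\ \rho+2\sqrt{\bar\kappa}\Big\}\|\mathbf N\|_F.$$

*Proof:* Let $\mathbf D_i=I-\boldsymbol\Phi_i^T\boldsymbol\Phi_i\succeq0$. Direct expansion gives
$$I-\mathbf T_i^T\mathbf T_i=\frac{a_i}p\Big[\mathbf D_i-\Big(\frac1p-1\Big)\mathbf H_i^T\mathbf H_i\Big].$$
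This identity, its transposed analogue and Lemma 3 prove (E.3). In particular, $\|\mathbf A\|\le1$.

Let $\mathbf v_{i+1}=\mathbf T_i\mathbf v_i$ start from a fixed $\mathbf v$. By independence, the mean $\bar{\mathbf v}_i$ follows the unthinned recursion. By (E.3) and Jensen's inequality,
$$\mathrm E\|\mathbf v_i\|^2-\mathrm E\|\mathbf v_{i+1}\|^2\ge(1-\bar\kappa)\,\bar{\mathbf v}_i^T\mathbf D_i\bar{\mathbf v}_i=(1-\bar\kappa)\big(\|\bar{\mathbf v}_i\|^2-\|\bar{\mathbf v}_{i+1}\|^2\big).$$
Summing over the interval yields
$$\mathrm E[\mathbf A^T\mathbf A]\preceq\boldsymbol\Phi^T\boldsymbol\Phi+\bar\kappa(I-\boldsymbol\Phi^T\boldsymbol\Phi).$$
Since $\mathrm E[\mathbf A]=\boldsymbol\Phi$, this gives $\mathrm E[\mathbf Z^T\mathbf Z]\preceq\bar\kappa I$. It also gives $\mathrm E[\mathbf A^T\mathbf A]\preceq\frac{1+\rho}2I$.

The first bound on $[\![\mathbf A\mathbf N\mathbf A^T]\!]$ now follows from $\|\mathbf A\mathbf N\mathbf A^T\|_F\le\|\mathbf A\mathbf N\|_F$. For the second, write
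$$\mathbf A\mathbf N\mathbf A^T=\boldsymbol\Phi\mathbf N\boldsymbol\Phi^T+\mathbf Z\mathbf N\boldsymbol\Phi^T+\mathbf A\mathbf N\mathbf Z^T.$$
The Frobenius norm of the right side is at most $\rho\|\mathbf N\|_F+2\|\mathbf Z\mathbf N\|_F$, and $[\![\mathbf Z\mathbf N]\!]\le\sqrt{\bar\kappa}\|\mathbf N\|_F$. □

**Lemma 5.** *Suppose that $\tilde{\mathbf G}_s=c_s\mathbf G_s$ on an interval, with $\gamma\le c_s\le1$. Then the squared norms of the two unthinned transition matrices satisfy $1-\tilde\rho\ge\gamma(1-\rho)/8$.*

*Proof:* We use the energy argument of [15]. Write $|\mathbf v|_s^2=\mathbf v^T\mathbf G_s\mathbf v$. Let $\mathbf v_s$ and $\tilde{\mathbf v}_s$ be the trajectories of one unit vector under the two sequences of factors.

Their difference $\mathbf h_s=\tilde{\mathbf v}_s-\mathbf v_s$ starts at zero and obeys $\mathbf h_{s+1}=\mathbf h_s+\mathbf G_s(\boldsymbol\phi_s-\mathbf h_s)$, where $\boldsymbol\phi_s=(1-c_s)\tilde{\mathbf v}_s$. Since $\mathbf G_s^2\preceq\mathbf G_s$,
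$$\|\mathbf h_{s+1}\|^2\le\|\mathbf h_s\|^2+|\boldsymbol\phi_s|_s^2-|\mathbf h_s|_s^2.$$
Thus $\sum|\mathbf h_s|_s^2\le\sum|\tilde{\mathbf v}_s|_s^2$, and hence $\sum|\mathbf v_s|_s^2\le4\sum|\tilde{\mathbf v}_s|_s^2$.

By (E.1), $1-\rho\le2\sum|\mathbf v_s|_s^2$. Also by (E.1), the squared norm of $\tilde{\mathbf v}_s$ falls over the interval by at least $\gamma\sum|\tilde{\mathbf v}_s|_s^2\ge\gamma(1-\rho)/8$. This holds for every starting unit vector. □

## Appendix F
## Proof of Lemma 2

The argument adapts the sequential thinning method of [16]. Let $a_t$, $t\ge-1$, be i.i.d. Bernoulli$(p)$, and let $\mathcal J=\{t\ge0:a_t=1\}$. Frame $t$ is available to $\mathcal I$ when
$$Y_t=(1-a_{t-1})(1-a_t)(1-a_{t+1})$$
equals one. Using independent uniform variables $\chi_t$ on $[0,1]$, define recursively
$$\pi_t=\Pr(Y_t=1\mid c_0,\ldots,c_{t-1}),\qquad c_t=Y_t\,\mathbb 1\{\chi_t\le\tilde p/\pi_t\}.$$
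The set $\mathcal I=\{t:c_t=1\}$ has the required separation. We show by induction that $\pi_t\ge2\tilde p$. It then follows that $\Pr(c_t=1\mid c_0,\ldots,c_{t-1})=\tilde p$, so $\mathcal I$ is Bernoulli$(\tilde p)$.

Fix a history $c_0,\ldots,c_{t-1}$ of positive probability. It determines the numbers $\psi_i=\tilde p/\pi_i$ for $i<t$, and $\psi_i\le1/2$ by the induction hypothesis. Given the sequence $(a_i)$, the likelihood of this history is
$$\prod_{i<t:\,c_i=1}\psi_iY_i\ \prod_{i<t:\,c_i=0}(1-\psi_iY_i).$$
Changing $a_j$ from $1$ to $0$ affects only the factors with $|i-j|\le1$. Each affected factor retains at least half its value. For $j=t-1$, $t$ and $t+1$, there are at most two, one and zero such factors, respectively.

Let $o=p/(1-p)$. Given the history and all the other $a_i$, the odds that $a_j=1$ are therefore at most $4o$, $2o$ and $o$ in these three cases. By the chain rule,
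$$\pi_t\ge\frac1{(1+4o)(1+2o)(1+o)}=\frac{(1-p)^3}{(1+3p)(1+p)}\ge2\tilde p.$$
This completes the induction.

Finally, $\pi_t$ is computed by the forward recursion for the eight-state hidden Markov chain $(a_{t-1},a_t,a_{t+1})$. This takes $O(1)$ operations per frame and uses no signal samples. □
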